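\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Ar}{\textit{Ar}}
\newcommand{\att}{\textit{att}}
\newcommand{\SCCs}{\textit{SCCs}}
\newcommand{\scc}{\mathrm{scc}}
\newcommand{\nsa}{\mathrm{nsa}}
\newcommand{\SCFtwo}{\mathrm{SCF2}}
\newcommand{\SCOOCnaive}{\textnormal{SCOOC-naive}}

\begin{document}
\title{SCF2 -- a Short Proof of Existence, Directionality, SCOOC and INRA\\
for Finite Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SCF2 -- a Short Proof}
\institute{}
\maketitle

\begin{abstract}
Cramer and van der Torre introduced the argumentation semantics SCF2 in order to
reconcile three principles: Directionality, Strong Completeness Outside Odd
Cycles (SCOOC) and Irrelevance of Necessarily Rejected Arguments (INRA). Their
main result is that on finite argumentation frameworks, SCF2 always has an
extension and satisfies all three. In this paper we give a short, self-contained
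proof of this result. It rests on two facts. First, a strongly connected
framework can be two-colored so that every attack between arguments of the same
color lies on an odd cycle. Second, the SCC-recursive scheme behind SCF2 can be
split at any unattacked set. The first fact replaces a stagewise construction of
extensions by the choice of a color class. The second reduces INRA to a short
induction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Dung's abstract approach to argumentation \cite{dung}, a debate is modeled by
a directed graph of arguments and attacks, called an \emph{argumentation
framework} (\emph{AF}). A \emph{semantics} selects the sets of arguments that may
be accepted jointly, called \emph{extensions}. Semantics are commonly compared by
the principles that they satisfy \cite{principle}.

Cramer and van der Torre \cite{report,journal} single out three principles as
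relevant to rational human judgment. \emph{Directionality} requires that a part of
an AF that receives no attack from outside can be evaluated on its own.
\emph{Strong Completeness Outside Odd Cycles} (\emph{SCOOC}) requires every
extension to contain or attack each argument, unless that argument or one of its
attackers lies on an odd cycle. \emph{Irrelevance of Necessarily Rejected
Arguments} (\emph{INRA}) requires that an argument attacked by all extensions can
be deleted without effect. Their main result, Theorems 5--8 of \cite{report}, is
that on finite AFs their semantics SCF2 always has an extension and satisfies all
three principles. We address the following question: How simply can this result
be proved?

The proof in \cite{report} has two difficult parts. The first shows that in a
strongly connected AF, any argument that does not attack itself belongs to an
extension of the base semantics of SCF2. The extension is built by a
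non-deterministic procedure that propagates decisions forwards and backwards along
attacks and calls on an induction hypothesis when propagation stops. Its
conflict-freeness is then argued from the parities of several paths. We show
instead that the attacks lying on no odd cycle form a bipartite graph
(Lemma~\ref{lem:color}). A suitable set of arguments can be read off from one
color class (Lemma~\ref{lem:accept}).

The second difficult part derives INRA. It compares the strongly connected
components before and after the deletion of an argument, which leads to nested
case distinctions. We show instead that components may be grouped together freely
in the recursive definition of SCF2 (Lemma~\ref{lem:group}). The two AFs to be
compared can then be split at one and the same unattacked set, and their remaining
components play no role. The same splitting yields existence and Directionality.

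We obtain the full result, for all finite AFs and with the original definitions
(Theorems~\ref{thm:ex}--\ref{thm:inra}). No result of \cite{report} is used, and
the only prerequisites are elementary facts about strongly connected components.

\section{Preliminaries}
\label{sec:prelim}

This section recalls the notions of \cite{report} that we need.

\begin{definition}
An \emph{AF} is a pair $F=\langle \Ar,\att\rangle$, where $\Ar$ is a finite set of
\emph{arguments} and $\att\subseteq \Ar\times\Ar$ is a set of \emph{attacks}. For
$S\subseteq\Ar$, let $F|_S=\langle S,\att\cap(S\times S)\rangle$ and
$S^+=\{b \mid (a,b)\in\att \text{ for some } a\in S\}$. The set $S$ \emph{attacks}
the members of $S^+$. It is \emph{conflict-free} iff $S\cap S^+=\emptyset$, and
\emph{unattacked} iff $S\cap(\Ar\setminus S)^+=\emptyset$. A \emph{semantics}
$\sigma$ assigns to each AF $F$ a set $\sigma(F)$ of subsets of $\Ar$, its
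\emph{extensions}.
\end{definition}

Paths and cycles are directed and do not repeat arguments, except that a cycle
ends where it starts. A cycle is \emph{odd} iff it has an odd number of attacks,
so a self-attack is an odd cycle. The \emph{strongly connected components}
(\emph{SCCs}) of $F$ are the classes of mutually reachable arguments, and
$\SCCs(F)$ is the set of these classes. An AF with exactly one SCC is
\emph{strongly connected}. Recall that the restriction of an AF to an SCC is
strongly connected, that every unattacked set is a union of SCCs, and that every
non-empty AF has an unattacked SCC.

SCF2 is built with two operators on semantics. The first is a simplified form of
the SCC-recursive scheme of Baroni et al.~\cite{sccrec}.

\begin{definition}
\label{def:scc}
Let $\sigma$ be a semantics, $F=\langle\Ar,\att\rangle$ an AF and
$E\subseteq\Ar$. Let $D_F(E)$ be the set of arguments $b$ that are attacked by a
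member of $E$ outside the SCC of $b$. Then $E\in\scc(\sigma)(F)$ iff
\begin{itemize}
\item $F$ is strongly connected and $E\in\sigma(F)$, or
\item $F$ is not strongly connected and
$E\cap C\in\scc(\sigma)(F|_{C\setminus D_F(E)})$ for all $C\in\SCCs(F)$.
\end{itemize}
\end{definition}

In particular, the empty AF has the single extension $\emptyset$, a convention
that is also used in the proofs of \cite{report}.

\begin{definition}
For a semantics $\sigma$, let $\nsa(\sigma)(F)=\sigma(F|_N)$, where $N$ is the set
of arguments of $F$ that do not attack themselves.
\end{definition}

To state the principles, it is convenient to name the arguments that SCOOC speaks
about.

\begin{definition}
An argument is \emph{safe} in $F$ iff neither it nor any of its attackers lies on
an odd cycle of $F$. A set $A$ of arguments is \emph{strongly complete outside odd
cycles} iff $A\cup A^+$ contains every safe argument.
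\end{definition}

\begin{definition}
A semantics $\sigma$ satisfies the following principles iff the respective
condition holds for every AF $F=\langle\Ar,\att\rangle$.
\begin{itemize}
\item \emph{Directionality:} $\sigma(F|_U)=\{E\cap U\mid E\in\sigma(F)\}$ for every
unattacked set $U$.
\item \emph{SCOOC:} Every $E\in\sigma(F)$ is strongly complete outside odd cycles.
\item \emph{INRA:} $\sigma(F)=\sigma(F|_{\Ar\setminus\{a\}})$ for every $a\in\Ar$
that is attacked by all $E\in\sigma(F)$.
\end{itemize}
\end{definition}

\section{Two Lemmas}
\label{sec:lemmas}

The first lemma is about directed graphs. It is classical that a strongly
connected graph without odd cycles is bipartite \cite{harary}. We need a version
that still applies when odd cycles are present.

\begin{lemma}
\label{lem:color}
The arguments of a strongly connected AF can be colored red and blue so that every
attack that lies on no odd cycle joins arguments of different colors.
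\end{lemma}

\begin{proof}
Call a red-blue coloring \emph{proper} for a set of attacks iff each of these
attacks joins different colors. Let $B$ be subset-maximal among the sets of attacks
that are unions of cycles and have a proper coloring; the empty set is one such
set. Fix a proper coloring for $B$, and call the SCCs of $\langle\Ar,B\rangle$
\emph{blocks}. As $B$ is a union of cycles, no attack in $B$ joins different
blocks. So the coloring stays proper for $B$ if we swap the two colors on a block.

Let $(a,b)$ be an attack that lies on no odd cycle. It suffices to show that
$(a,b)\in B$. Choose a path $P$ from $b$ to $a$ with as few attacks outside $B$ as
possible. Together with $(a,b)$ it forms a cycle $Z$, which must be even. Hence we
can give the arguments of $Z$ a second coloring that alternates around $Z$.

Suppose that $x$ precedes $y$ on $P$ and that both lie in the same block. Then all
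attacks of $P$ between $x$ and $y$ are in $B$. Otherwise we could replace this
segment by a path within $B$, cut out any repetitions, and obtain a path from $b$
to $a$ with fewer attacks outside $B$. Thus both colorings alternate along the
segment, and they agree at $x$ iff they agree at $y$.

So in each block that meets $Z$, the two colorings agree either at all arguments of
$Z$ or at none. Swapping the colors of the first coloring on the blocks of the
latter kind makes it proper for $B\cup Z$. By maximality, $Z\subseteq B$, and in
particular $(a,b)\in B$. \qed
\end{proof}

The second lemma is about the SCC-recursive scheme. Informally, it says that
Definition~\ref{def:scc} remains valid when SCCs are grouped together. We first fix
some notation. Given an AF $F=\langle\Ar,\att\rangle$, a semantics $\sigma$ and sets
$X,P,E\subseteq\Ar$, we write
\[
\tau(X)=\scc(\sigma)(F|_X)
\qquad\text{and}\qquad
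P^E=P\setminus(E\setminus P)^+ .
\]
Thus $P^E$ is what remains of $P$ after removing the arguments that $E$ attacks
from outside $P$. For all $E\subseteq X$ we have
\begin{equation}
\label{eq:rec}
E\in\tau(X) \iff E\cap C\in\tau(C^E) \text{ for all } C\in\SCCs(F|_X).
\end{equation}
Indeed, if $F|_X$ is strongly connected, the two sides are the same statement
because $X^E=X$. Otherwise \eqref{eq:rec} is the second clause of
Definition~\ref{def:scc}.

\begin{lemma}
\label{lem:group}
Let $E\subseteq X\subseteq\Ar$, and let $X$ be partitioned into parts each of which
is a (possibly empty) union of SCCs of $F|_X$. Then $E\in\tau(X)$ iff
$E\cap P\in\tau(P^E)$ for every part $P$.
\end{lemma}

\begin{proof}
We use induction on $|X|$. By \eqref{eq:rec}, it suffices to show for each part $P$
that
\begin{equation}
\label{eq:part}
E\cap P\in\tau(P^E) \iff E\cap C\in\tau(C^E)
\text{ for all SCCs } C\subseteq P \text{ of } F|_X .
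\end{equation}
For $P=X$ this is \eqref{eq:rec}, so let $P\neq X$. Since $C^E\subseteq P^E$ for
$C\subseteq P$, each side of \eqref{eq:part} implies $E\cap P\subseteq P^E$, and we
may assume this inclusion.

The sets $C\cap P^E$, with $C$ as in \eqref{eq:part}, partition $P^E$. Each of them
is a union of SCCs of $F|_{P^E}$, because deleting arguments never merges SCCs. So
the induction hypothesis applies to $E\cap P\subseteq P^E$ and this partition. It
gives exactly \eqref{eq:part}, since $(E\cap P)\cap(C\cap P^E)=E\cap C$ and
\[
(C\cap P^E)^{E\cap P}
= C\setminus\bigl((E\setminus P)^+\cup((E\cap P)\setminus C)^+\bigr)
= C\setminus(E\setminus C)^+ = C^E .
\]
This completes the induction. \qed
\end{proof}

\begin{corollary}
\label{cor:split}
If $U\subseteq X$ is unattacked in $F|_X$, then
\[
\tau(X)=\{\,S\cup T \mid S\in\tau(U),\ T\in\tau(X\setminus(U\cup S^+))\,\}.
\]
\end{corollary}

\begin{proof}
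Apply Lemma~\ref{lem:group} to the parts $U$ and $X\setminus U$. For every
$E\subseteq X$ we have $U^E=U$ and
$(X\setminus U)^E=X\setminus(U\cup(E\cap U)^+)$. \qed
\end{proof}

\section{SCF2 Semantics}
\label{sec:SCF2}

We now recall the definition of SCF2 from \cite{report} and prove its four
properties.

\begin{definition}
The \emph{SCOOC-naive} extensions of an AF are the subset-maximal sets among those
that are both conflict-free and strongly complete outside odd cycles. \emph{SCF2}
is the semantics $\nsa(\scc(\SCOOCnaive))$.
\end{definition}

We begin with the case of a single SCC.

\begin{lemma}
\label{lem:accept}
In a strongly connected AF, every argument $c$ that does not attack itself belongs
to some SCOOC-naive extension.
\end{lemma}

\begin{proof}
Take a coloring as in Lemma~\ref{lem:color}, with $c$ red, say. Let $A$ consist of
$c$ and all red arguments that lie on no odd cycle.

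An attack within $A$ is not $(c,c)$, so one of its ends lies on no odd cycle. Then
the attack lies on no odd cycle and joins different colors, which is impossible.
Thus $A$ is conflict-free.

Let $a$ be safe. If $a$ is red, then $a\in A$. If $a$ is blue, then $a\neq c$, so
by strong connectedness $a$ has an attacker $b$. As $a$ is safe, $b$ lies on no odd
cycle, and neither does the attack $(b,a)$. Hence $b$ is red, so $b\in A$ and
$a\in A^+$.

Therefore $A$ is conflict-free and strongly complete outside odd cycles, and by
finiteness it is contained in a maximal such set. \qed
\end{proof}

For the four proofs below, fix an arbitrary AF $F=\langle\Ar,\att\rangle$. Let $N$
be the set of its arguments that do not attack themselves, and define $\tau$ with
$\sigma=\SCOOCnaive$. Then
\[
\SCFtwo(F|_Y)=\tau(Y\cap N) \qquad\text{for all } Y\subseteq\Ar .
\]

\begin{theorem}
\label{thm:ex}
$\SCFtwo(F)\neq\emptyset$ for every finite AF $F$.
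\end{theorem}

\begin{proof}
We show $\tau(X)\neq\emptyset$ for all $X\subseteq N$ by induction on $|X|$. We
have $\tau(\emptyset)=\{\emptyset\}$. If $X\neq\emptyset$, let $U$ be an unattacked
SCC of $F|_X$. Lemma~\ref{lem:accept} gives some $S\in\tau(U)$, and the induction
hypothesis gives some $T\in\tau(X\setminus(U\cup S^+))$. By
Corollary~\ref{cor:split}, $S\cup T\in\tau(X)$. \qed
\end{proof}

\begin{theorem}
\label{thm:dir}
On finite AFs, Directionality holds for SCF2.
\end{theorem}

\begin{proof}
Let $X\subseteq N$ and let $U$ be unattacked in $F|_X$. By Theorem~\ref{thm:ex},
for every $S$ in Corollary~\ref{cor:split} there is at least one $T$. Hence
\begin{equation}
\label{eq:dir}
\tau(U)=\{E\cap U\mid E\in\tau(X)\}.
\end{equation}
For an unattacked set $V$ of $F$, the required equality is \eqref{eq:dir} with
$X=N$ and $U=V\cap N$. \qed
\end{proof}

\begin{theorem}
\label{thm:scooc}
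On finite AFs, SCOOC holds for SCF2.
\end{theorem}

\begin{proof}
Let $a$ be safe in $F$. Then $a\in N$, and $a$ is safe in every restriction of $F$
that contains it. We show by induction on $|X|$ that if $a\in X\subseteq N$ and
$E\in\tau(X)$ does not attack $a$, then $a\in E$. The case $X=N$ is the theorem.

If $F|_X$ is strongly connected, then $E$ is an SCOOC-naive extension of $F|_X$, so
$a\in E$. Otherwise let $C$ be the SCC of $a$ in $F|_X$. Then
$a\in C^E\subsetneq X$, and $E\cap C\in\tau(C^E)$ by \eqref{eq:rec}. The induction
hypothesis gives $a\in E\cap C$. \qed
\end{proof}

\begin{theorem}
\label{thm:inra}
On finite AFs, INRA holds for SCF2.
\end{theorem}

\begin{proof}
Let $a\in\Ar$. We show by induction on $|X|$ that if $X\subseteq N$ and every member
of $\tau(X)$ attacks $a$, then $\tau(X)=\tau(X\setminus\{a\})$. The case $X=N$ is
the theorem. There is nothing to prove if $a\notin X$, so let $a\in X$ and let $U$
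be an unattacked SCC of $F|_X$.

Suppose that $a\in U$. By Lemma~\ref{lem:accept} and \eqref{eq:dir}, there is an
$E\in\tau(X)$ such that $E\cap U$ is conflict-free and contains $a$. All attackers
of $a$ in $X$ lie in $U$, so $E$ does not attack $a$, a contradiction.

Hence $a\notin U$, and Corollary~\ref{cor:split} applies to both $X$ and
$X\setminus\{a\}$ with the same set $U$. It therefore suffices to show, for each
$S\in\tau(U)$ and $Y=X\setminus(U\cup S^+)$, that $\tau(Y)=\tau(Y\setminus\{a\})$.
If $S$ attacks $a$, this holds because $a\notin Y$. If not, then every
$T\in\tau(Y)$ attacks $a$, because $S\cup T\in\tau(X)$ does. As $|Y|<|X|$, the
induction hypothesis gives the equality. \qed
\end{proof}

\section{Related work}
\label{sec:related}

Theorems~\ref{thm:ex}--\ref{thm:inra} are due to Cramer and van der Torre. Our
comparisons refer to the proofs in their technical report \cite{report}. We have
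not examined the proofs in their later journal article \cite{journal}, and we know
of no proof by other authors. Several ideas of \cite{report} are retained here.
Lemma~\ref{lem:accept} is the statement that the proof of their Lemma~4 sets out to
establish. The use of this statement to keep a necessarily rejected argument out of
the unattacked SCCs comes from the proof of their Lemma~3. Our proof of
Theorem~\ref{thm:scooc} is their argument, written out as an induction. Our
contribution is to replace the two long proofs by arguments based on
Lemmas~\ref{lem:color} and~\ref{lem:group}.

Lemma~\ref{lem:color} also takes care of a delicate point. The proof of Lemma~4 in
\cite{report} ends by concatenating paths to obtain an odd cycle through a given
argument. A concatenation of paths may repeat arguments, however, and an argument on
an odd closed walk need not lie on an odd cycle. For example, add the mutual attacks
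$c\leftrightarrow d$ and $d\leftrightarrow e$ to the three-cycle
$a\to b\to c\to a$. Then $e$ is safe, although the closed walk $e,d,c,a,b,c,d,e$ has
length seven. That step therefore needs further justification. In
Lemma~\ref{lem:color}, the assumption on odd cycles is applied only to a single path
closed up by one attack.

Lemma~\ref{lem:color} extends the classical bipartiteness result mentioned before
it, for which we refer to Harary, Norman and Cartwright \cite{harary}. We do not know
of an earlier statement of this extension. The idea of accepting one color class of
an unattacked SCC comes from the standard proof of Richardson's theorem
\cite{richardson}, which says, in the present terminology, that a finite AF without
odd cycles has a stable extension.

Splitting goes back to the work of Lifschitz and Turner \cite{lifschitz} on logic
programs and was transferred to AFs by Baumann \cite{baumann}.
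Corollary~\ref{cor:split} has the same form as his result for stable semantics.
Baroni et al.~\cite{io} study the decomposition of semantics along partitions of an
AF, including partitions into unions of SCCs, and Lemma~\ref{lem:group} is a statement
of this kind. Baroni and Giacomin \cite{principle} already derive Directionality from
SCC-recursiveness and the existence of extensions. Another way to handle the recursion
is provided by the non-recursive characterizations of CF2 by Gaggl and Woltran
\cite{cf2} and of stage2 by Dvo\v{r}\'ak and Gaggl \cite{stage2}. None of these results
is assumed in our proofs.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have derived the existence of SCF2 extensions, Directionality, SCOOC and INRA for
finite AFs from two facts:
\begin{enumerate}
\item Within an SCC, the attacks that lie on no odd cycle form a bipartite graph.
\item The SCC-recursive scheme can be split at any unattacked set.
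\end{enumerate}
The second fact holds for every base semantics. Moreover, the proofs of
Theorems~\ref{thm:ex}, \ref{thm:dir} and~\ref{thm:inra} need only one property of
SCOOC-naive semantics: in a strongly connected AF without self-attacks, each argument
is left unattacked by some extension. These three proofs thus apply to
$\nsa(\scc(\sigma))$ for every $\sigma$ with this property.

Finiteness is used in all of our inductions. We leave open for which infinite AFs, and
for which infinite version of the recursive scheme, the four properties persist.

\end{document}
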